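# Service Capacity of Adaptive Replication to Within a Constant, for Regular Service Times and Instant Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running several copies of a job and keeping the first to finish can raise the throughput of a cluster above the sum of its servers' rates. Joshi and Kaushal asked for the largest throughput reachable when copies are added adaptively but never killed, and for a policy that reaches it. We study $K$ servers drawn in fixed proportions from finitely many types, with independent service times that have a finite moment of some positive order. If servers may idle, then for any cancellation delay the capacity per server converges to the value $\rho$ of an optimization over single-job schedules. Our main result is much sharper. Suppose that cancellation is instantaneous and that service times are bounded away from zero, with bounded and eventually nonincreasing densities. Then the capacity lies between $K\rho-A$ and $K\rho$, where $A$ does not depend on $K$. The lower bound is achieved by a policy that never idles and uses no timers: each server type works through a list fixed in advance. The density assumption cannot be dropped, since with atoms the gap can be of order at least $\sqrt K$.

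## I. Introduction

In a shared cluster, the time a server needs for a job is hard to predict. A common remedy is to start extra copies of a job that seems slow [2]. The extra copies take up servers, but they also release servers that are stuck, and the net effect on throughput can be positive.

Joshi and Kaushal [1] posed the problem of finding the *service capacity*, the best throughput over all adaptive replication policies. They formulated it as a Markov decision process, proposed two heuristics, and gave upper bounds for two heterogeneous servers and for $K$ identical servers. They left open how close any policy comes to such bounds. Two features make this hard.

1. *Commitment.* A running copy cannot be interrupted, so a replica that is due may find no free server.
2. *Fluctuation.* If jobs follow their preferred schedules independently, the demand for servers fluctuates by about $\sqrt K$. A reserve that absorbs this costs about $\sqrt K$ in throughput.

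We show that for regular service times (Definition 1) and instant cancellation, the two together cost only a constant. The policy lets all launch times drift together. It keeps their relative errors at order $K^{-1/2}$, and errors of this size cost only $O(1/K)$ per job.

### A. Related Work

**Throughput of Redundancy Systems.** Conditions under which no replication or full replication is best have been found for new-better-than-used and new-worse-than-used service times [3], [4]; see also the survey [5]. The stability of threshold rules that may preempt or kill jobs is studied in [6], [7]. The closest work is [1], whose model we use. Our Theorem 1 extends its bound for identical servers by giving each server type a price.

**Replicating a Single Job.** Wang, Joshi and Wornell [8] observed that for one job, an adaptive policy amounts to a fixed sequence of launch times. Meyer and Rieger [9] derive first-order conditions for such sequences in a search problem. Lemma 1(b) is a condition of that kind.

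**Relaxations of Coupled Control Problems.** Replacing a hard constraint by its time average follows Whittle [10]. Natural policies built from the relaxation can have unstable dynamics [11]. For finite-state restless bandits, [12] obtains exponentially small gaps under aperiodic-unichain, non-degeneracy and local stability assumptions, and square-root lower bounds for a class of unstable instances. An $O(1/N)$ gap per arm for weakly coupled processes with $N$ arms is obtained in [13]. A bandit arm can be made passive at any step, whereas a running copy cannot, and our state space is continuous.

**Main Differences from Previous Works.** We compare against all adaptive policies, allow heterogeneous servers and heavy tails, and make no ageing assumption. The stability that our policy needs is proved rather than assumed. We borrow three tools: monotone comparison of blocks of jobs, in the spirit of [14], bracketing of monotone functions [15], and Stone's decomposition of renewal measures [16], [17].

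## II. Problem Formulation

A central queue with an unlimited supply of jobs feeds $K$ servers. There are $d$ server types and $\alpha_iK$ servers of type $i$. The proportions $\alpha_i>0$ are fixed and sum to one, and $K$ ranges over the values that make every $\alpha_iK$ an integer.

### A. Job Service Times

A copy on a type-$i$ server needs a time with distribution $F_i$, independently of everything else. Throughout, service times are positive and have a finite moment of some positive order. Their means may be infinite. By Markov's inequality we can fix an integer $r$ such that the minimum of $r$ service times of any one type has a finite second moment.

A job departs when one of its copies finishes, and we say that this copy *wins*. If the job had at least two copies, each of its servers is then held for a cancellation delay $\Delta\ge0$.

**Definition 1** (Regular Service Times). Service times are *regular* if they are bounded below by a positive constant and each $F_i$ has a bounded density that is nonincreasing beyond some point.

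All Pareto distributions are regular, as are shifted exponential, shifted hyperexponential and shifted lognormal distributions. In the regular case we choose the time unit so that every service time is at least $1$.

### B. Scheduling Policy

A free server may start a new job or a replica of a running job. Copies are never paused, and they stop only when their job departs. A policy may use the observed history and may randomize. We also allow it to leave servers idle. The policy in our main theorem never idles, so that theorem holds equally for the work-conserving class of [1].

### C. Performance Metrics

**Definition 2** (Throughput and Service Capacity). The throughput of a policy $\pi$ is $R(\pi)=\liminf_{t\to\infty}t^{-1}\mathbb E[\text{departures by time }t]$. The service capacity is $R_K^*=\sup_\pi R(\pi)$.

**Definition 3** (Schedule). A schedule $\sigma$ is a finite or infinite sequence $(t_k,i_k)$ with $0=t_1\le t_2\le\cdots$ and finitely many $t_k$ in any bounded interval. Copy $k$ starts at time $t_k$ on a server of type $i_k$, unless the job has departed.

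With independent $X_k\sim F_{i_k}$, put
$$S=\min_k(t_k+X_k),\qquad G(s)=\Pr(S>s),\qquad N_i(s)=\#\{k:i_k=i,\ t_k\le s\},$$
and $N=\sum_iN_i$. The expected time that type-$i$ servers spend on the job is
$$c_i(\sigma)=\sum_{k:\,i_k=i}\mathbb E\big[(S-t_k)^++\Delta\mathbf 1\{\max(t_k,t_2)<S\}\big],$$
where $t_2=\infty$ if there is only one copy.

**Definition 4** (Single-Job Capacity). A *mixture* assigns rates $\lambda_\sigma>0$ to finitely many schedules. Define
$$\rho=\rho(\alpha)=\sup\Big\{\sum_\sigma\lambda_\sigma:\ \sum_\sigma\lambda_\sigma c_i(\sigma)\le\alpha_i\ \text{ for all }i\Big\}.\tag{1}$$

### D. Main Contributions and Organization

**Example 1.** The running example of [1] has $\Delta=0$, one server with service time $2$, and one that takes time $1$ with probability $0.9$ and time $20$ otherwise. The adaptive policy given there has throughput about $1.2185$.

Now take many such pairs. Let the first type work alone, at rate $0.5$. On the second type, add a copy after each unit of time. This costs at most $\sum_{k\ge0}(k+1)10^{-k}=1/0.81$ per job. So (1) gives at least $1.31$ per pair.

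Section III shows that $K\rho$ is always an upper bound and is achievable to first order. Section IV contains the main result, that the gap is bounded for regular service times and $\Delta=0$. Section V shows that atoms can make the gap unbounded. The longer proofs are collected in the Appendix.

### E. Notation

The letter $A$ denotes a constant that depends only on $\alpha$, $\Delta$ and the $F_i$, and may change from line to line. Subscripts show further dependence. An event has *overwhelming probability* if its complement has probability $O(K^{-q})$ for every $q$.

We use Bernstein's inequality in the following form. Consider a sum over the points of a Poisson process, with terms bounded in absolute value by $b$ and with variance $V$. It deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2V+bx))$.

## III. Upper Bound and Many-Server Limit

**Claim 1** (Prices). *If $\rho<\infty$, there are $p_i>0$ with $p\cdot\alpha=\rho$ and $p\cdot c(\sigma)\ge1$ for every schedule. In a mixture that attains (1), every schedule has $p\cdot c(\sigma)=1$ and every constraint is tight.*

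*Proof.* As a function on the nonnegative orthant, $\rho(\cdot)$ is concave, nondecreasing and homogeneous, and hence finite. Let $p$ be a supergradient at $\alpha$. Homogeneity gives $p\cdot\alpha=\rho$ and $p\cdot x\ge\rho(x)$ for all $x\ge0$.

Taking $x$ to be a unit vector gives $p_i>0$, because $r$ simultaneous copies have finite cost. Taking $x=c(\sigma)$ gives $p\cdot c(\sigma)\ge1$. For an optimal mixture, equality holds throughout $\rho=\sum\lambda_\sigma\le\sum\lambda_\sigma\,p\cdot c(\sigma)\le p\cdot\alpha$. ∎

Let $c^s(\sigma)$ be the part of the cost incurred during $[0,s]$. Let $\sigma[s]$ be the finite schedule that keeps the copies with $t_k\le s$ and adds $r$ copies of type 1 at time $s$.

**Claim 2** (Cutting a Schedule). *For all $\sigma$ and $s\ge0$, $\ c_i(\sigma[s])\le c_i^{s+\Delta}(\sigma)+AN(s)G(s)$.*

*Proof.* If $S\le s$, the two schedules incur the same cost, all of it by time $s+\Delta$. Otherwise they agree until time $s$. After that, $\sigma[s]$ holds $N(s)+r$ servers for at most $\Delta$ plus the minimum of $r$ fresh service times. ∎

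**Theorem 1** (Upper Bound). *For every $K$ and every $\Delta\ge0$, $\ R_K^*\le K\rho$.*

**Theorem 2** (Many-Server Capacity). *For every $\Delta\ge0$, $\ R_K^*/K\to\rho\in(0,\infty]$ as $K\to\infty$. If (1) is attained by finite schedules, then $K\rho-R_K^*=O(\sqrt{K\log K})$.*

Neither theorem needs regularity. The policy behind Theorem 2 keeps enough servers idle that nearly every replica starts exactly on time. To do better we give up punctuality.

## IV. The ListRep Policy

**Definition 5** (ListRep Policy). Each server type has an infinite list of job names, fixed in advance. A name may occur several times and in several lists. Each occurrence is a *request*, and a request is *live* until its job departs. At all times, the type-$i$ servers run the first $\alpha_iK$ live requests of list $i$.

A name is attached to the job at the head of the central queue when its first copy starts. The rank of a live request never increases, so no copy is interrupted. A server that becomes free simply takes the next live request. For example, the list
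$$1,\ 2,\ \dots,\ m,\ \ m+1,\ 1,\ \ m+2,\ 2,\ \dots$$
replicates a job if it is still running after $m$ later jobs have started.

**Theorem 3** (Capacity to Within a Constant). *Suppose that service times are regular and $\Delta=0$. There is a constant $A$, depending only on $\alpha$ and the $F_i$, such that for every $K$ some ListRep policy satisfies*
$$K\rho-A\ \le\ R(\mathrm{ListRep})\ \le\ R_K^*\ \le\ K\rho .$$

For identical servers, $\rho=1/C^*$ with $C^*=\inf_\sigma c_1(\sigma)$. The bound of [1, Theorem 4] uses the same infimum restricted to at most $K$ copies, so it is at most $K\rho$. This gives the following.

**Corollary 1.** *For identical servers with regular service times and $\Delta=0$, the upper bound of [1, Theorem 4] is tight up to an additive constant. With a constant number of extra servers, ListRep has at least the throughput of every policy on $K$ servers.*

The proof of Theorem 3 starts from the structure of optimal schedules. Write $\sigma+y$ for the schedule with launch times $t_k+y_k$, sorted and translated to begin at $0$.

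**Lemma 1** (Optimal Schedules). *Under the assumptions of Theorem 3, $\rho\le1$ and (1) is attained. The optimal mixture can be chosen so that each of its schedules has $G(t_k)>0$ for all $k$ and satisfies the following.*

*(a) For some $\theta>0$ and all $s\ge0$, $\ G(s-3)\le Ae^{-\theta(s+N(s))}$.*

*(b) For each copy $l$, $\ \mathbb E\big[\sum_ip_iN_i(S);\ l\text{ wins}\big]=p_{i_l}G(t_l)$.*

*(c) If $\delta\le\frac12$ and $|y_k|\le\min\{\delta(1+t_k),\frac12\}$ for all $k$, then $p\cdot c(\sigma+y)\le1+A\delta^2$.*

We also use the fact that, for given lists, waiting never helps.

**Lemma 2** (Comparison). *Fix the lists and the service time $X_e$ of every request $e$. Choose times $\hat t_e\in[0,\infty]$, and let $\hat D_j$ be the minimum of $\hat t_e+X_e$ over the requests of job $j$. Suppose that each bounded interval contains finitely many $\hat D_j$. Suppose also that for each request $e$ in list $i$ with $\hat t_e<\infty$, at most $\alpha_iK$ requests up to and including $e$ belong to jobs with $\hat D_j>\hat t_e$. Then ListRep finishes every job $j$ by time $\hat D_j$.*

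*Proof.* Take a counterexample $j$ with the least $\hat D_j$, and write $\hat D_j=\hat t_e+X_e$. Under ListRep, every job with $\hat D\le\hat t_e$ has departed by time $\hat t_e$. So $e$ is then among the first $\alpha_iK$ live requests and is running. Job $j$ therefore departs by $\hat t_e+X_e$, a contradiction. ∎

The idea of the remaining argument is as follows. We label each request with the time at which it would start in an unlimited cluster running the optimal mixture, and we sort the lists by label. Let $w(v)$ be the lateness of the requests labelled $v$.

A server is released by a winning copy that started earlier, and it inherits that copy's lateness. To first order, $w(v)$ is therefore an *average* of past values of $w$, plus noise of size $K^{-1/2}$. Averaging lets $w$ drift but keeps it nearly constant over the life of a job. By Lemma 1(c), the cost per job is then $1+O(1/K)$. As no server idles, the throughput is $K\rho-O(1)$.

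## V. Service Times with Atoms

With atoms, a small timing error can have a first-order cost. No policy can avoid the resulting loss in the following system.

**Theorem 4** (Unbounded Gap). *Let $\Delta=0$ and $K=12n$. Suppose that $11n$ servers take time $1$ with probability $0.9$ and time $20$ otherwise, and that $n$ servers always take time $1$. Then $K\rho=10n$, and for some constant $A$ and all large $K$,*
$$\sqrt K/A\ \le\ K\rho-R_K^*\ \le\ A\sqrt{K\log K}.$$

## VI. Concluding Remarks

For a large cluster with finitely many server types, the decision process of [1] reduces to the single-job problem (1). For regular service times and instant cancellation, observing elapsed times and solving that process exactly gains only a constant in throughput over following fixed lists.

We have not made the constant explicit or addressed the complexity of solving (1). For $\Delta>0$ we prove only Theorems 1 and 2. Starting a copy early can then cause an extra cancellation, so the argument of Lemma 2 breaks down. Whether the gap stays bounded in that case remains open.

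## Appendix

### Proof of Theorem 1

Assume $\rho<\infty$ and fix $h>0$. If $p\cdot c^{h+\Delta}(\sigma)\le1$, then $\int_0^hNG\le A$, so $N(s)G(s)\le A/h$ for some $s\le h$. Claims 1 and 2 now give
$$p\cdot c^{h+\Delta}(\sigma)\ge1-A/h\quad\text{for every }\sigma.\tag{2}$$

Give each job its own independent array of service times, indexed by copy number and server type. For job $j$, consider the run of the policy in which the copies of $j$ never finish. That run determines a start time and a schedule for $j$, both independent of its array. It agrees with the true run until $j$ departs.

Condition on everything except the array of $j$. By (2), the server time that $j$ uses within $h+\Delta$ of its start has expected price at least $1-A/h$. Summing over jobs gives
$$(1-A/h)\,\mathbb E[\text{jobs started by time }t]\le K\rho\,(t+h+\Delta).$$
Let $t\to\infty$ and then $h\to\infty$. ∎

### Proof of Theorem 2

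A schedule of finite cost has $\liminf_{s\to\infty}N(s)G(s)=0$. By Claim 2, the supremum in (1) is therefore unchanged if we allow only finite schedules. Fix a feasible mixture of finite schedules. Constants in this proof may depend on it.

The policy works in cycles and keeps $r$ type-1 servers in reserve. For a time $K^2$, it starts jobs with schedule $\sigma$ as a Poisson process of rate $(1-\varepsilon)K\lambda_\sigma$ and follows their schedules. If a copy finds no unreserved server free, all launches stop for the rest of this period. The policy then finishes the at most $K$ remaining jobs one at a time, using the reserve. This takes expected time $O(K)$.

With unlimited servers, the number of type-$i$ servers in use at a given time is a Poisson sum of bounded terms with mean at most $(1-\varepsilon)\alpha_iK$. Given one point of a Poisson process, the other points have their original law. By Bernstein's inequality, launches stop early with probability $O(K^3e^{-\varepsilon^2K/A})$.

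Take $\varepsilon$ to be a large multiple of $\sqrt{(\log K)/K}$, so that this probability is $O(1/K)$. The Cauchy–Schwarz inequality and the renewal-reward theorem give throughput at least $K\sum\lambda_\sigma-O(\sqrt{K\log K})$. Together with Theorem 1, this proves both assertions. ∎

### Proof of Lemma 1

*Existence.* Every schedule has $\sum_ic_i\ge1$, so $\rho\le1$. Take a maximizing sequence of mixtures. By passing to basic solutions, we may assume that each has at most $d$ schedules. Pass to a subsequence along which the rates converge, and discard the schedules whose rates tend to zero. Each remaining sequence $\sigma^m$ has bounded cost. It suffices to find a schedule $\sigma$ with $c_i(\sigma)\le\liminf_m c_i(\sigma^m)$ for all $i$.

Along a diagonal subsequence, $t_k^m\to t_k\in[0,\infty]$ and $i_k^m$ is eventually equal to some $i_k$. Here absent copies are placed at $\infty$. Let $t_\infty=\sup_kt_k$, and couple all schedules through one array of service times. Since service times are at least $1$,
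$$\liminf_mS^m\ge S':=\min\{\inf_k(t_k+X_k),\ t_\infty+1\}.$$
Fatou's lemma gives $\sum_{k:i_k=i}\mathbb E(S'-t_k)^+\le\liminf_m c_i(\sigma^m)$.

If $t_\infty=\infty$, the finite $t_k$ form the required schedule. Otherwise, finiteness of these sums forces $S'\le t_\infty$ almost surely. The finitely many copies with $t_k\le t_\infty-\frac12$ then form a schedule with completion time $S'$, and this schedule works. In either case, delete the copies with $G(t_k)=0$, which are never launched.

*Part (a).* Comparing $p\cdot c(\sigma)=1\le p\cdot c(\sigma[s])$ through Claim 2 gives
$$V(s):=\int_s^\infty NG\le AN(s)G(s).$$
Thus $V\le-AV'$ almost everywhere, and $G(s+1)\le V(s)\le Ae^{-s/A}$.

Next remove the copies in $(s,s+1]$, which leaves $G$ unchanged on $[0,s+1]$, and cut at $s+1$. The same comparison gives
$$\int_s^{s+1}(N(x)-N(s))\,G(x)\,dx\le AN(s)G(s+1).$$
If $G(s+1)>0$, this implies $N(s+\frac12)\le AN(s)$. If $G(s+1)=0$, it implies $N(s+\frac12)=N(s)$, because $G$ is continuous and positive at each $t_k$.

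Finally, $G(s+b)\le2^{-N(s)}$ when $b$ exceeds all the medians. With the growth bound on $N$, this gives $G(s-3)\le A\,2^{-N(s)/A}$. The geometric mean of our two bounds on $G$ gives (a).

In particular, $\Pr(N(S+2)\ge k)\le G(t_k-3)\le Ae^{-\theta k}$. Hence
$$S+N(S+2)\ \text{ has a finite exponential moment.}\tag{3}$$

*Part (b).* The function $\mathbb E\sum_kp_{i_k}(S-t_k)^+$ is minimized at $\sigma$ as $t_l$ varies over the real line. Ties have probability zero, and (3) allows differentiation under the expectation. Setting the derivative to zero gives (b).

*Part (c).* Each density satisfies $f_i(x)\le A(1-F_i(x-1))$ almost everywhere. For large $x$ this follows from monotonicity, and on bounded parts of the support it follows from boundedness. So the density of $S$ at $s$ is at most $AN(s)G(s-1)$. By (a), it is at most $Ae^{-\theta(t_k+k)/2}$ on $[t_k-1,t_k+1]$.

Fix $k$ and let $\zeta=S-t_k$. Let $\zeta'$ and $\zeta''$ be the same quantity for $\sigma+y$ and $\sigma-y$. Since $S$ is a concave function of the launch times, $\zeta'+\zeta''\le2\zeta$. Either perturbation moves $S$ by at most $\min\{\frac12,\delta(1+S)\}$. Hence $\zeta'$ and $\zeta''$ are within $\min\{1,\delta(2+2t_k+|\zeta|)\}$ of $\zeta$.

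The quantity $(\zeta')^++(\zeta'')^+-2\zeta^+$ can be positive only if $\zeta'$ and $\zeta''$ have opposite signs. In that case $|\zeta|\le\min\{1,3\delta(1+t_k)\}$, and the quantity is at most $3\delta(1+t_k)$. Therefore
$$p\cdot c(\sigma+y)+p\cdot c(\sigma-y)-2\le A\delta^2\sum_k(1+t_k)^2e^{-\theta(t_k+k)/2}\le A\delta^2 .$$
Since $p\cdot c(\sigma-y)\ge1$, part (c) follows. ∎

### Proof of Theorem 3

By Theorem 1, only the first inequality needs proof, and we may assume that $K$ is large. Fix the mixture of Lemma 1.

#### Step 1: The averaging kernel

Let $a_i=\sum_\sigma\lambda_\sigma\mathbb E N_i(S)$, which is positive because constraint $i$ is tight. Define
$$P_{ii'}(dx)=\frac1{a_i}\sum_\sigma\lambda_\sigma\sum_{l:\,i_l=i'}\mathbb E\big[N_i(S);\ l\text{ wins},\ X_l\in dx\big],$$
and, for a vector of functions $y$,
$$(Py)_i(v)=\sum_{i'}\int y_{i'}(v-x)\,P_{ii'}(dx).$$
These measures are absolutely continuous and supported on $[1,\infty)$. They have exponential tails by (3), and their total masses form a stochastic matrix.

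By Lemma 1(b), the positive vector $(p_ia_i)$ is invariant for this matrix. So the types split into closed irreducible classes. Lemma 1(b) also shows that every copy wins with positive probability, and the first copy is running when it does. All types used by one schedule therefore lie in one class.

We run the classes as separate clusters, and so may assume that the matrix is irreducible. The relations $\sum\lambda_\sigma c(\sigma)=\alpha$ and $\sum\lambda_\sigma=p\cdot\alpha\le1$ hold within each class, and we continue to write $\rho$ for $p\cdot\alpha$.

Put $v_m=m/2$ and $I_m=(v_m,v_{m+1}]$. For a locally bounded measurable $w=(w_i)$ that vanishes on $(-\infty,0]$, define
$$\xi_m=\sup_{i,\ v\in I_m}|w_i(v)-(Pw)_i(v)|,\qquad \omega_m=\sup_{i,i',\ v,v'\in[v_m,v_{m+1}]}|w_i(v)-w_{i'}(v')|.$$

**Lemma 3** (Averaging). *There is a summable sequence $\beta_0,\beta_1,\dots\ge0$, depending only on $P$, such that $\omega_m\le(\beta*\xi)_m=\sum_{l\le m}\beta_{m-l}\xi_l$.*

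*Proof.* We use Stone's theorem in the following form [16], [17, Ch. VII.2]. If an inter-renewal law is absolutely continuous, with mean $\mu$ and a finite exponential moment, then its renewal measure differs from $dx/\mu$ on $[0,\infty)$ by a signed measure of finite total variation.

Let $U=\sum_{n\ge0}P^{*n}$. Then $U_{ii'}$ is the renewal measure of the visits to $i'$ of a Markov renewal process started at $i$. The return time to $i'$ is absolutely continuous, and both it and the initial delay have exponential moments. Hence $U_{ii'}(dx)=b_{i'}\,dx+\nu_{ii'}(dx)$, where $b_{i'}$ does not depend on $i$ and $|\nu_{ii'}|$ is finite.

With $g=w-Pw$, iteration gives
$$w_i(v)=\sum_{i'}b_{i'}\int_0^vg_{i'}(x)\,dx+\sum_{i'}\int g_{i'}(v-x)\,\nu_{ii'}(dx).$$
The first term is the same for all $i$ and varies by at most $\xi_m\sum b_{i'}$ on $[v_m,v_{m+1}]$. So we may take
$$\beta_n=2\sum_{i,i'}|\nu_{ii'}|([v_{n-1},v_{n+1}])+\mathbf 1\{n=0\}\sum_{i'}b_{i'}.\qquad∎$$

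#### Step 2: The lists and the reference run

Let $T=K^2$ and $H=(\log K)^2$. For each $\sigma$, create jobs with schedule $\sigma$ whose *labels* $u_j$ form an independent Poisson process of rate $K\lambda_\sigma$ on $[-H,T]$. Job $j$ has service times $X_{jk}$, and we put $S_j=\min_k(t_k+X_{jk})$. In expressions about job $j$, the symbols $t_k$, $i_k$ and $N$ refer to its schedule.

For each $k$ with $t_k+k\le H$, job $j$ has a request of type $i_k$ with label $u_j+t_k$. Sort the requests of each type by label.

Call job $j$ *real* if $0<u_j\le T-H$. A *block* consists of the sorted requests of the real jobs, followed in list 1 by $r$ further requests for each real job. **The lists of our policy are concatenations of independent blocks.** They depend only on labels and schedules, so they can be drawn in advance.

We analyze one block through a *reference run*. This run includes all jobs, real or not, and omits the further requests.

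- A request with label $u\le0$ starts at time $u$ if it is live, regardless of capacity.
- A type-$i$ request with a positive label starts at the first time $t\ge0$ at which it is among the first $\alpha_iK$ live requests of its list.

For a real job $j$, *run $j$* is the same except that the copies of $j$ never finish. Job $j$ holds at most $H$ servers, so all its requests eventually start in that run.

In any of these runs, let $Z_i(v,t)$ count the type-$i$ requests with label at most $v$ that are live at time $t$. Put $L_i(v)=v$ for $v\le0$ and
$$L_i(v)=\min\{t\ge0:Z_i(v,t)\le\alpha_iK\}\quad\text{for }v>0.$$
The lateness is $w_i(v)=L_i(v)-v$. Each $L_i$ is nondecreasing. By construction,
$$\text{a type-}i\text{ request labelled }v\text{ starts in }[L_i(v-),L_i(v)],\text{ or never starts and its job departs by }L_i(v).\tag{4}$$

Let $\mathcal E$ be the event that $S_j+2+N(S_j+2)\le H$ for all $j$, and that no $I_m$ with $m\in\mathbb Z$ contains more than $K$ job labels. By (3), $\mathcal E$ has overwhelming probability. On $\mathcal E$, every copy with $t_k\le S_j+2$ has a request.

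#### Step 3: Fluctuations

The lateness depends on the service times, so we need an estimate that holds for all candidate lateness functions at once. For $y=(y_i)$, define
$$Q_i(v;y)=\sum_jN_i(v-u_j)\,\mathbf 1\Big\{\min_k\big(u_j+t_k+y_{i_k}(u_j+t_k)+X_{jk}\big)>v\Big\}.$$
Both the count and the minimum are restricted to requests with label at most $v$.

Call $y$ *$(v,\delta)$-admissible* if, on $u\le v$, each $u+y_i(u)$ is nondecreasing and $|y_i(u)|\le\delta(1+v-u)$. For $0\le m<2T$, let
$$Y_m=1+K^{-1/2}\sup_{i,\ v\in I_m}|Q_i(v;0)-\alpha_iK|.$$

**Lemma 4** (Uniform Linearization).

*(a) $\mathbb E[Y_m^q;\mathcal E]\le A_q$ for all $q\ge2$.*

*(b) For each $\varepsilon\in(0,1)$ there is $A_\varepsilon$ such that, with overwhelming probability,*
$$|Q_i(v;y)-Q_i(v;0)-Ka_i(Py)_i(v)|\le\varepsilon K\delta$$
*simultaneously for all $i$, all $v\in[0,T]$, all $\delta\in[A_\varepsilon K^{-1/2},K^{-1/4}]$ and all $(v,\delta)$-admissible $y$.*

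*Proof of (a).* On $\mathcal E$, $Q_i(v;0)$ is the sum over $\sigma$ and over all $k$ with $i_k=i$ of
$$\#\{j\text{ with schedule }\sigma:\ u_j+t_k\le v<u_j+S_j\}.$$
This sum has mean $K\sum_\sigma\lambda_\sigma\int_0^{v+H}N_iG=\alpha_iK-o(1)$.

On $I_m$, each summand equals its Poisson-distributed value at $v_m$, plus a Poisson process of entries, minus a Poisson process of exits. By Lemma 1(a), each of these three has mean at most $\mu_k=AKe^{-\theta k}$. By Doob's inequality and the Poisson moment bounds, the supremum of each centered part has $L^q$ norm at most $A_q(\mu_k^{1/2}+\mu_k^{1/q})$. These norms sum to at most $A_q\sqrt K$.

*Proof of (b).* It suffices to treat values $\delta\le2K^{-1/4}$ that are powers of two, and to obtain the bound $A\varepsilon K\delta$. By (3), choose an integer $W$ such that
$$\mathbb E[(1+S)N(S+2);\ S>W-1]\le\varepsilon$$
for each schedule of the mixture. Call job $j$ *old* if $u_j<\lfloor v\rfloor-W$, and *young* otherwise.

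*Old jobs.* Work on $\mathcal E$ and put $s=v-u_j$. Job $j$ contributes to $Q_i(v;y)-Q_i(v;0)$ only if $|S_j-s|\le\delta(1+s)$. This implies $|S_j-s|\le2\delta(1+S_j)\le1$. Let $v'$ be the multiple of $\delta$ nearest to $v$. The old jobs then contribute, in absolute value, at most
$$\sum_j\min\{N(S_j+2),H\}\ \mathbf 1\{S_j>W-1,\ |u_j+S_j-v'|\le3\delta(1+S_j)\}.$$
This sum does not depend on $y$. Its mean is at most $6\varepsilon K\delta$, and its terms are at most $H$. By Bernstein's inequality, with overwhelming probability it is at most $7\varepsilon K\delta$ for all of the polynomially many pairs $(v',\delta)$.

*Young jobs: the mean.* For deterministic $y$, their expected contribution to $Q_i(v;y)$ is
$$K\sum_\sigma\lambda_\sigma\int_0^{W+v-\lfloor v\rfloor}N_i(s)\prod_{k:\,t_k\le s}\Big(1-F_{i_k}\big(s-t_k-y_{i_k}(v-s+t_k)\big)\Big)\,ds.$$
The product is a Lipschitz function of boundedly many shifts, each of size at most $(W+2)\delta$. For almost every $s$ it is differentiable at zero shift. Apply dominated convergence to the largest remainder over all such shifts. This shows that the first-order expansion has error $o(K\delta)$, uniformly in $v$ and $y$.

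The linear term is
$$K\sum_\sigma\lambda_\sigma\sum_l\mathbb E\big[N_i(S)\,y_{i_l}(v-X_l);\ l\text{ wins},\ S\le W+v-\lfloor v\rfloor\big].$$
By the choice of $W$, it is within $\varepsilon K\delta$ of $Ka_i(Py)_i(v)$.

*Young jobs: the deviation.* Fix $\lfloor v\rfloor$ and a grid whose mesh $\eta\le\delta$ is a power of two. Let $v^-\le v\le v^+$ be the neighboring grid points. Requests labelled after $v^--\frac12$ cannot finish by time $v$, so we leave them out of the minimum.

On $[\lfloor v\rfloor-W,\ v^--\frac12]$, enclose $u+y_i(u)$ between step functions $\ell_i^-$ and $\ell_i^+$. These are obtained by rounding both argument and value down, or both up. Monotonicity gives $\int(\ell_i^+-\ell_i^-)\le A_W\eta$. It also shows that there are at most $e^{A_W/\eta}$ possible tuples $(v^\pm,\ell^\pm)$.

Let $\phi$ be a young job's contribution to $Q_i(v;y)-Q_i(v;0)$. Replace each occurrence of $v$ and of $u+y_i(u)$ by the rounding that increases $\phi$, and call the result $\phi^+$. Define $\phi^-$ by the opposite roundings. Then $\phi^-\le\phi\le\phi^+$ and $|\phi^\pm|\le A_W$. Since the densities are bounded,
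$$\mathbb E\sum_j(\phi^+-\phi^-)\le A_WK\eta,\qquad \mathbb E\sum_j|\phi^\pm|\le A_WK\delta.$$

Fix the ratio $\eta/\delta$ so that the first bound is at most $\varepsilon K\delta$. By Bernstein's inequality, the probability that some sum $\sum_j\phi^\pm$ deviates from its mean by more than $\varepsilon K\delta$ is at most
$$4\exp\big(A_W/\eta-\varepsilon^2K\delta/A_W\big).$$
This is at most $4e^{-\sqrt K}$ when $\delta\ge A_\varepsilon K^{-1/2}$ and $A_\varepsilon$ is large. Take a union bound over $i$, $\lfloor v\rfloor$ and $\delta$. With overwhelming probability, $\sum_j\phi$ is then within $2\varepsilon K\delta$ of its mean for all $v$ and $y$ at once. The three estimates together prove (b). ∎

#### Step 4: The lateness is locally almost constant

Let $\mathcal G$ be the intersection of $\mathcal E$, the event in Lemma 4(b), and the event $\max_mY_m\le K^{1/8}$. The constant $\varepsilon$ is chosen below. By Lemma 4, $\mathcal G$ has overwhelming probability. Everything in this step holds on $\mathcal G$, in the reference run and in every run $j$.

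Define
$$\Omega_m=\sup_{i,\ u\le v_m}\frac{|w_i(u)-w_1(v_m)|}{1+v_m-u}.$$
We first show that, for $0\le m<2T$,
$$\Omega_m\le K^{-1/3}\quad\Longrightarrow\quad\xi_m\le B_1\varepsilon\,\Omega_m+B_2Y_mK^{-1/2},\tag{5}$$
where $B_1$ and $B_2$ are constants and $B_1$ does not depend on $\varepsilon$.

Fix $i$ and $v\in I_m$, and let $z_0=(Pw)_i(v)$. The value $z_0$ involves only labels up to $v-1<v_m$. Hence $|z_0-w_1(v_m)|\le\kappa\Omega_m$, where $\kappa=\max_i\sum_{i'}\int(1+x)P_{ii'}(dx)$. Put
$$\delta=(2\kappa+2)\Omega_m+\max\{A_\varepsilon,1/\varepsilon\}\,Y_mK^{-1/2}.$$
For large $K$ this lies in the range of Lemma 4(b).

For $|z-z_0|\le\delta/2$, let $y_{i'}(u)=w_{i'}(\min\{u,v_m\})-z$. Both $y$ and its left-continuous version $y^-$ are $(v,\delta)$-admissible. Since $P$ is absolutely continuous, $(Py)_i(v)=(Py^-)_i(v)=z_0-z$.

A request labelled after $v_m$ starts no earlier than $v_m+w_1(v_m)-\Omega_m$ and needs at least one unit of time. So it cannot finish by time $v+z$. For the same reason, such requests do not affect the indicators in $Q_i(v;y)$ or $Q_i(v;y^-)$. Thus (4) gives
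$$Q_i(v;y^-)\le Z_i(v,v+z)\le Q_i(v;y)+H,$$
where $H$ allows for a job that never finishes. By Lemma 4(b) and the definition of $Y_m$,
$$|Z_i(v,v+z)-\alpha_iK+Ka_i(z-z_0)|\le\varepsilon K\delta+Y_m\sqrt K\le2\varepsilon K\delta.$$

Assume $\varepsilon\le\min_ia_i/6$, and take $z_\pm=z_0\pm3\varepsilon\delta/a_i$. Then
$$Z_i(v,v+z_+)<\alpha_iK<Z_i(v,v+z_-).$$
Also $v+z_+>0$. For $m=0$ this holds because $z_0=0$, and for $m\ge1$ because $|w_1(v_m)|\le\Omega_m(1+v_m)$. Since $Z_i(v,\cdot)$ is nonincreasing, $z_-\le w_i(v)\le z_+$. This proves (5).

Let $(\mathcal Mx)_m$ be the largest average of $|x|$ over an interval of integers that contains $m$. By the Hardy–Littlewood maximal inequality there is $B_0$ with
$$\|2\mathcal M(\beta*x)\|_q\le B_0\|x\|_q\qquad\text{for }q=2,\infty.$$
Summing oscillations over consecutive intervals gives
$$\Omega_m\le2\sup_{l\ge1}\frac{\omega_{m-1}+\dots+\omega_{m-l}}{l}.\tag{6}$$
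By Lemma 3, it follows that $\Omega_m\le B_0\max_{l<m}\xi_l$.

Now fix $\varepsilon$ so that also $B_0B_1\varepsilon\le\frac12$. Starting from $\Omega_0=0$, induction with (5) gives $\xi_m\le2B_2K^{-3/8}$ and $\Omega_m\le K^{-1/3}$ for all $m<2T$. So the conclusion of (5) holds throughout.

Let $\bar\xi_m$ be the maximum of $\xi_m$ over all the runs, extended by zero outside $0\le m<2T$. Put $\Gamma=2\mathcal M(\beta*\bar\xi)$. By (5) and (6),
$$\bar\xi_m\le B_1\varepsilon\,\Gamma_{m-1}+B_2Y_mK^{-1/2}.$$
Taking $\ell^2$ norms and absorbing the first term gives $\|\bar\xi\|_2\le2B_2K^{-1/2}\|Y\|_2$. With Lemma 4(a), we conclude that
$$\|\Gamma\|_\infty\le K^{-1/3}\ \text{ on }\mathcal G,\qquad \mathbb E\big[\|\Gamma\|_2^2;\ \mathcal G\big]\le AT/K.\tag{7}$$

#### Step 5: The cost of the jobs

For a real job $j$, let $s_{jk}$ be the start times of its requests in run $j$. Put $y_{jk}=s_{jk}-s_{j1}-t_k$, and put $y_{jk}=0$ for copies without a request. Let $\delta_j=\max_k|y_{jk}|/(1+t_k)$. These quantities do not depend on the service times of job $j$.

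Suppose that $u_j\in I_m$. The labels $u_j$ and $u_j+t_k$ are covered by at most $2(1+t_k)$ consecutive intervals starting with $I_m$. By (4) and Lemma 3, $\delta_j\le\Gamma_m$ on $\mathcal G$.

Let $C_j$ be the total price of the server time that job $j$ uses in the reference run. That run agrees with run $j$ until $j$ departs. On $\mathcal G$ we have $|y_{jk}|\le\frac12$, and every copy without a request has $t_k>S_j+2$. So on $\mathcal G$, $C_j$ equals the realized cost $C_j'$ of the full schedule of $j$ shifted by $y_j$. Hence
$$C_j\mathbf 1_{\mathcal G}\le C_j'\,\mathbf 1\{\delta_j\le K^{-1/3}\}.$$

Condition on everything except the service times of $j$. By Lemma 1(c), the right side has conditional mean at most $1+A\min\{\delta_j^2,1\}$. Let $J$ be the number of real jobs. Since each $I_m$ contains at most $K$ job labels on $\mathcal G$, (7) gives
$$\mathbb E\Big[\sum_{j\text{ real}}C_j;\ \mathcal G\Big]\le\mathbb EJ+AK\,\mathbb E\big[\|\Gamma\|_2^2;\mathcal G\big]+A\,\mathbb E[J;\mathcal G^c]\le K\rho T+AT.\tag{8}$$

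Let $\tau=\min_iL_i(T)$ in the reference run. Throughout $[0,\tau)$, at least $\alpha_iK$ type-$i$ requests with labels at most $T$ are running. The total price of this server time is at least $K\rho\tau$.

We bound the share of the jobs that are not real. On $\mathcal G$ there are $O(KH)$ of them, each with at most $H$ requests. By (7), $w$ varies by at most $1$ over any interval of length $H+1$ in $(-\infty,T]$. So the requests of such a job $j$ with labels at most $T$ start no earlier than $u_j+w_1(u_j)-1$.

If $u_j\le0$, the job departs by time $u_j+w_1(u_j)+H+1$. If $u_j>T-H$, then $\tau$ is at most that time. These jobs therefore account for a price of $O(KH^3)$. With (8) and $T=K^2$, we obtain
$$\mathbb E[\tau;\mathcal G]\le T+AT/K.\tag{9}$$

#### Step 6: Return to ListRep

Let $M$ be the time that ListRep needs to finish a single block, starting from an empty system. Apply Lemma 2 with the start times of the real jobs' requests in the reference run, and with $\hat t_e=\infty$ for all other requests of the block. The hypothesis holds because deleting the other jobs can only lower the rank of a request. On $\mathcal G$, this gives
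$$M\le\max_iL_i(T)+H\le\tau+H+1.$$

We also need a crude bound outside $\mathcal G$. Until the block is finished, list 1 has at least $r$ live requests, so at least $r$ type-1 copies are running. Let $X^*$ be the largest, over all sets of $r$ requests in list 1, of their minimum service time. Some job departs at least every $X^*$ time units, so $M\le JX^*$.

Given the lists, $\mathbb E[(X^*)^2]\le A((H+r)J)^r$. Hence $\mathbb EM^2$ is bounded by a power of $K$, and $\mathbb E[M;\mathcal G^c]=o(1)$ by the Cauchy–Schwarz inequality. By (9),
$$\mathbb EM\le T+AT/K.$$

Finally, serve the independent blocks one after another, starting each when the previous one is finished. The resulting start times satisfy the hypotheses of Lemma 2 for the concatenated lists. So ListRep finishes every job at least as early. By the renewal-reward theorem,
$$R(\mathrm{ListRep})\ge\frac{\mathbb EJ}{\mathbb EM}\ge\frac{K\rho\,(T-H)}{T+AT/K}\ge K\rho-A.$$
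The same lower bound holds almost surely for the long-run departure rate. By Fubini's theorem and Fatou's lemma, it therefore holds for almost every fixed choice of lists. ∎

### Proof of Theorem 4

Call the variable servers type 1. The schedule with a type-1 copy at time $0$ and a type-2 copy at time $1$ has cost vector $(1.1,\,0.1)$. So $K\rho\ge10n$. It suffices to show that $R_K^*\le10n-\sqrt n/A$. Theorem 2 then gives both $K\rho=10n$ and the upper bound on the gap.

Fix a policy and round every launch time up to an integer. Service times are integers, so departure times are rounded up too, and no server is assigned two copies in one unit slot. As in the proof of Theorem 1, each job has a rounded schedule that is independent of its own service times.

Call a job *standard* if this schedule launches just one copy, of type 1, in its first slot, and just one copy, of type 2, in its second. Set $p_1=0.815$ and $p_2=1.035$, so that all the servers together cost $10n$ per slot. A standard job has expected price $p_1+0.1(p_1+p_2)=1$.

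Every other job has expected price at least $1.002$ within its first four slots. If its first slot is not as described, that slot alone costs at least $p_2$. Otherwise the first copy is slow with probability $0.1$. Given this, slots two to four cost

- at least $3p_1$ if the second slot adds no copy;
- at least $3p_1$ if it adds two or more copies;
- at least $2p_1+0.1\cdot3p_1$ in expectation if it adds one copy, of type 1.

Here we used that a job with $m$ slow copies pays at least $(m+1)p_1$ over the next two slots. The expected price is thus at least $1.23p_1>1.002$.

Let $a$ and $b$ be the long-run expected numbers of standard and other jobs started per slot, taken along a subsequence on which both converge. Then $R(\pi)\le a+b$ and $a+1.002b\le10n$. With $g=10n-a-b$, this says that $b\le500g$.

Consider the jobs whose first copy starts on type 1 during $(s-1,s]$, for an integer $s$. The service times of these copies are all unrevealed at time $s$. So, given that there are $m$ of them, the number of slow ones is $\mathrm{Bin}(m,0.1)$. At most $n$ of the slow ones belong to standard jobs, because each of those takes a type-2 server in its second slot.

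Let $\psi(m)=\mathbb E(\mathrm{Bin}(m,0.1)-n)^+$, interpolated linearly. This function is convex and nondecreasing, with slope at most $0.1$. By Jensen's inequality,
$$b\ge\psi(a)\ge\psi(10n)-0.1(g+b).$$
Hence $\psi(10n)\le551g$. By the central limit theorem, $\psi(10n)\ge\sqrt n/A$. Therefore $10n-R(\pi)\ge g\ge\sqrt n/A$. ∎
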